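\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\Op}{\widetilde{O}_p}
\newcommand{\op}{\widetilde{o}_p}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\tti}{{2\to\infty}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\varepsilon_n^{(\mathsf{op})}}
\newcommand{\ebc}{\varepsilon_n^{(\mathsf{bc})}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
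\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\be}{\mathbf{e}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\one}{\mathbf{1}}\newcommand{\zero}{\mathbf{0}}
\newcommand{\bLam}{\bm{\Lambda}}\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\hU}{\widehat{\mathbf{U}}}\newcommand{\hM}{\widehat{\mathbf{M}}}

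\title{Bias-Corrected Joint Spectral Embedding Revisited:\\
Short Proofs of the Entrywise Perturbation Bound and Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Xie (2024) proved a two-to-infinity norm perturbation bound and a row-wise central limit theorem for the bias-corrected joint spectral embedding of sparse multilayer networks with a common subspace. We give short proofs of both theorems, with the same assumptions, rates, and probability guarantees. Revealing the edges one at a time writes the noise matrix as a martingale with entrywise nonnegative coefficients, so every tail bound we need follows from the matrix Freedman inequality and two degree bounds. A single scalar recursion then controls all powers of the noise matrix, after which the analysis of the algorithm is deterministic. The argument needs no leave-two-out construction, leave-one-out eigenvectors, decoupling, high-moment combinatorics, or martingale central limit theorem.
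\end{abstract}

\noindent\textbf{Keywords:} Bias correction, entrywise eigenvector analysis, matrix Freedman inequality, multilayer network

\section{Introduction}

\subsection{Background}

A multilayer network is a family of graphs on one vertex set. In the common subspace independent edge (COSIE) model \cite{arroyo}, the expected adjacency matrices of the layers have a common low-dimensional column space, and the task is to estimate it. Adding the adjacency matrices may cancel the signal. Adding their squares avoids cancellation but creates a large diagonal bias \cite{leilin}, and deleting the diagonal leaves a smaller bias behind.

The bias-corrected joint spectral embedding (BCJSE) of Xie \cite{xie} reduces this remaining bias in a bounded number of iterations. The main theorem of that paper \cite[Theorem 3.1]{xie} bounds the error of every row of the estimator, even when the expected degrees in each layer tend to zero. A second theorem \cite[Theorem 3.3]{xie} shows that the rows are asymptotically normal. The proof of the first theorem alone takes nineteen appendix lemmas, including leave-one-out and leave-two-out analyses of the entire algorithm.

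\subsection{Overview}

We reprove both theorems at full strength without using any lemma of \cite{xie}. Let $\bU$ be an orthonormal basis of the common subspace, and let $\bN$ be the centered and normalized sum of squared adjacency matrices with its diagonal deleted. The simplification has three sources.
\begin{itemize}
\item \emph{One martingale supplies the noise bounds.} With the diagonal deleted, the square of an adjacency matrix is affine in each edge variable. The coefficient is a nonnegative matrix whose entries sum to at most twice the total degree of the endpoints. Variance calculations therefore reduce to sums of degrees.
\item \emph{One recursion handles the dependence.} For a column $\bu$ of $\bU$, we compare $\bN^k\bu$ with a vector that ignores the edges at vertex $i$ and vanishes at coordinate $i$. The largest Euclidean error of these comparisons also bounds $\|\bN^k\bu\|_\infty$, and it contracts from $k$ to $k+1$.
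\item \emph{The algorithm needs no probabilistic analysis.} A Neumann series turns the bounds on $\bN^k\bU$ into an eigenvector expansion that holds simultaneously for all small diagonal perturbations. It thus covers the data-dependent diagonals produced by BCJSE.
\end{itemize}
Both theorems follow from the same expansion. For the limit theorem, the leading term in row $i$ is, up to a negligible part, a sum of independent variables given the edges not incident to $i$.

\subsection{Related work}

We know of no earlier proof of these two theorems other than that of \cite{xie}. Entrywise results for diagonal-deleted or diagonal-imputed Gram matrices appear in \cite{cai,alp,ycf,braun}. They assume that the rows of the data matrix are independent, which fails for undirected layers. Lei and Lin \cite{leilin} prove spectral norm bounds for undirected layers by decoupling. Agterberg \cite{agterberg} studies common subspaces under subgaussian Wigner noise with a common variance.

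The general techniques used here are known. The Neumann series approach to entrywise bounds is that of Eldridge, Belkin, and Wang \cite{ebw} and Cape, Tang, and Priebe \cite{ctp}. Leave-one-out analysis of eigenvectors is developed in \cite{afwz}, and it is applied inductively to iterates by Zhong \cite{zhong} and Zhong and Boumal \cite{zb}. The closest work in method is that of Agterberg, Lubberts, and Priebe \cite{alp}. For independent subgaussian rows, they bound the terms of a series expansion by leave-one-out induction and analyze the diagonal correction deterministically. Conditioning on the other rows is also a familiar step in this literature \cite{alp,ycf}. Scalar quadratic forms are written as edge-by-edge martingales in \cite{ffhl,xie} in order to prove limit theorems. We use that representation for the whole matrix, together with the matrix Freedman inequality of Oliveira \cite{oliveira} and Tropp \cite{tropp}. Our contribution is the reduction of the noise bounds to degree sums and the short route from those bounds to the two theorems.

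\subsection{Paper organization}

Section \ref{sec:model} recalls the model and the algorithm. Section \ref{sec:main} states the theorems and derives the perturbation bound from four lemmas, and Section \ref{sec:discussion} comments on the scope of the argument. Appendices \ref{app:prelim}--\ref{app:remainder} prove the lemmas, and Appendix \ref{app:clt} proves the limit theorem.

\subsection{Notations}

Let $[n]=\{1,\ldots,n\}$, let $\be_i$ be the $i$th coordinate vector, and let $\one$ be the all-ones vector. Limits are taken as $n\to\infty$, and $n$ is always assumed large enough. The symbols $\lesssim$ and $\gtrsim$ hide constants independent of $n$. We write $X_n=\Op(Y_n)$ if for every $c>0$ there is a constant $C_c$ with $\prob(|X_n|>C_cY_n)=O(n^{-c})$, and $X_n=\op(1)$ if this holds for a deterministic $Y_n\to0$. The number of layers $m$ will be at most polynomial in $n$, so this agrees with the definition in \cite{xie}, which uses $(m+n)^{-c}$. Our constants never depend on vertex or layer indices, so $\Op$ bounds pass to maxima over these indices by a union bound.

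We use $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_\tti$ for the largest Euclidean row norm. The largest absolute entry is $\|\cdot\|_\infty$ for a vector and $\|\cdot\|_{\max}$ for a matrix. The diagonal part of a square matrix is $\diag(\bX)$, and $\calH(\bX)=\bX-\diag(\bX)$. For $\bX,\bY$ with $n$ rows, we use without comment that
\begin{gather*}
\|\bX\|_\tti\le\|\bX\|_2\le\sqrt n\|\bX\|_\tti,\qquad
\|\bX\bT\|_\tti\le\|\bX\|_\tti\|\bT\|_2,\\
\|\diag(\bX\bT\bY\tp)\|_2\le\|\bX\|_\tti\|\bT\|_2\|\bY\|_\tti.
\end{gather*}
Inequalities between matrices or vectors are entrywise. If a square matrix has singular value decomposition $\mathbf O_1\bm\Sigma\mathbf O_2\tp$, its sign $\sgn(\cdot)$ is $\mathbf O_1\mathbf O_2\tp$. The columns of $\texttt{eigs}(\bY;d)$ are orthonormal eigenvectors for the $d$ largest eigenvalues of a symmetric matrix $\bY$.

\section{Model Setup and Methodology}\label{sec:model}

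\subsection{Multilayer networks with invariant subspace}

We observe symmetric $n\times n$ matrices $\bA_1,\ldots,\bA_m$. Call a triple $a=(t,j,l)$ with $t\in[m]$ and $1\le j\le l\le n$ an \emph{edge}, and write $a\ni i$ if $i\in\{j,l\}$. In the COSIE model, the variables $A_a=A_{tjl}$ are independent Bernoulli variables, and
\[
\bP_t:=\expect\bA_t=\bU\bB_t\bU\tp,
\]
where $\bU\in\mathbb R^{n\times d}$ has orthonormal columns and $\bB_t\in\mathbb R^{d\times d}$ is symmetric. Put $\bE_t=\bA_t-\bP_t$ and $\sigma_{tjl}^2=\var(E_{tjl})$. Let $\bA=[\bA_1,\ldots,\bA_m]$, and define $\bP,\bE,\bB$ in the same way, so that $\bA\bA\tp=\sum_t\bA_t^2$. Finally, let $\calF_i=\sigma(A_a:a\not\ni i)$.

\subsection{Joint spectral embedding and bias correction}

The mean of $\calH(\bA\bA\tp)$ is $\bP\bP\tp+\bM$, where $\bM=-\diag(\bP\bP\tp)$. BCJSE \cite[Algorithm 1]{xie} estimates $\bM$ and $\bU$ alternately. Given positive integers $R,S$, start from $\hU_0=\zero$. For $r=1,\ldots,R$, set $\hM_{r0}=\zero$ and compute
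\begin{equation}\label{eq:alg}
\begin{aligned}
\hM_{rs}&=-\diag\big[\hU_{r-1}\hU_{r-1}\tp\{\calH(\bA\bA\tp)-\hM_{r(s-1)}\}\hU_{r-1}\hU_{r-1}\tp\big],\qquad s=1,\ldots,S,\\
\hU_r&=\texttt{eigs}\big(\calH(\bA\bA\tp)-\hM_{rS};d\big).
\end{aligned}
\end{equation}
The output is $\hU=\hU_R$.

\section{Main Results}\label{sec:main}

\subsection{Entrywise eigenvector perturbation bound}

The assumptions are those of \cite{xie}.

\begin{assumption}[Eigenvector delocalization]\label{as:1}
$(n/d)\|\bU\|_\tti^2=O(1)$.
\end{assumption}

\begin{assumption}[Signal-to-noise ratio]\label{as:2}
We have $d=O(1)$ and $m=O(n^\alpha)$ for a constant $\alpha>0$. For some $\rho_n\in(0,1]$ with $m^{1/2}n\rho_n=\omega(\log n)$, we have $\max_{t,j,l}\sigma_{tjl}^2\le\rho_n$ and $\|\bP\|_{\max}=\Theta(\rho_n)$, and all singular values of $\bB_t$ are $\Theta(n\rho_n)$ uniformly in $t$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 3.1]{xie}}]\label{thm:bound}
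Under Assumptions \ref{as:1}--\ref{as:2}, if $R,S=O(1)$, then
\[
\|\hU\sgn(\hU\tp\bU)-\bU\|_\tti=\Op\bigg(\frac{\eop+\ebc}{\sqrt n}\bigg),\qquad
\|\hU\sgn(\hU\tp\bU)-\bU\|_2=\Op\big(\eop+\ebc\big),
\]
where
\[
\eop=\frac{\log n}{m^{1/2}n\rho_n}+\frac{(\log n)^{1/2}}{(mn\rho_n)^{1/2}},\qquad
\ebc=\frac1{n^{S+1}}+\frac1{n^R}.
\]
\end{theorem}

\subsection{Entrywise eigenvector limit theorem}

For a vertex $i$, let $\bGam_i=(\bB\bB\tp)^{-1}(\bF_i+\bG_i)(\bB\bB\tp)^{-1}$, where
\[
\bF_i=\sum_{t=1}^m\sum_{j=1}^n\sigma_{tij}^2\,\bB_t\bU\tp\be_j\be_j\tp\bU\bB_t,\qquad
\bG_i=\sum_{t=1}^m\sum_{j,l=1}^n\sigma_{tij}^2\sigma_{tjl}^2\,\bU\tp\be_l\be_l\tp\bU.
\]

\begin{theorem}[{\cite[Theorem 3.3]{xie}}]\label{thm:clt}
Let Assumptions \ref{as:1}--\ref{as:2} hold, and let $R,S=O(1)$ satisfy $R>(\alpha+1)/2$ and $S>(\alpha-1)/2$. With $\theta_n=\min(n\rho_n,1)^{1/2}$, assume also that
\begin{enumerate}
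\item[(i)] $m^{1/2}n\rho_n=\omega(\theta_n\log^{3/2}n)$, $mn\rho_n=\omega(\theta_n^2\log^2n)$, and $m^{1/2}(n\rho_n)^{3/2}=\omega(\theta_n\log^2n)$;
\item[(ii)] $\lambda_{\min}(\bF_i)\gtrsim mn^2\rho_n^3$ and $\lambda_{\min}(\bG_i)\gtrsim mn\rho_n^2$.
\end{enumerate}
Then, for every fixed $\bz\in\mathbb R^d$,
\begin{equation}\label{eq:cltexp}
\be_i\tp\{\hU\sgn(\hU\tp\bU)-\bU\}\bGam_i^{-1/2}\bz
=\be_i\tp\Big\{\calH(\bE\bE\tp)+\sum_{t=1}^m\bE_t\bP_t\Big\}\bU(\bB\bB\tp)^{-1}\bGam_i^{-1/2}\bz+\op(1).
\end{equation}
Moreover, $\bGam_i^{-1/2}\{\hU\sgn(\hU\tp\bU)-\bU\}\tp\be_i$ converges in law to $\mathrm N_d(\zero,\bI_d)$.
\end{theorem}

\subsection{Proof architecture}

Assumptions \ref{as:1}--\ref{as:2} are in force from now on. Set
\[
\delta=n\rho_n,\qquad \lambda=m\delta^2,\qquad b=\delta+\log n,\qquad
\eps=\Big(\frac{b\log n}{\lambda}\Big)^{1/2},\qquad \eta=\eps^2+\frac{\eps}{\sqrt n}.
\]
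Here $\delta$ is the scale of the expected degrees, $b$ will bound the observed degrees, and $\lambda$ is the scale of the signal. We have $\eps\le\eop\to0$, $\eta\lesssim\eps$, and $m\delta\ge\sqrt\lambda\ge\log n$. Define
\[
\bLam=\frac{\bB\bB\tp}{\lambda},\qquad
\bQ=\frac{\bP\bP\tp}{\lambda}=\bU\bLam\bU\tp,\qquad
\bN=\frac{\calH(\bA\bA\tp-\bP\bP\tp)}{\lambda},\qquad
\bD_{rs}=\frac{\bM-\hM_{rs}}{\lambda}.
\]
Then $\|\bLam\|_2$, $\|\bLam^{-1}\|_2$, and $\sqrt n\|\bU\|_\tti$ are bounded, $\bD_{rs}$ is diagonal, and
\begin{equation}\label{eq:split}
\lambda^{-1}\{\calH(\bA\bA\tp)-\hM_{rs}\}=\bQ+\bN+\bD_{rs}.
\end{equation}

The first lemma collects the concentration bounds. Its parts are variants of Lemmas A.6, A.7, and C.3 of \cite{xie}. Appendix \ref{app:prelim} proves all three from one identity.

\begin{lemma}\label{lem:noise}
The noise matrix has the following properties.
\begin{enumerate}
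\item[(a)] $\|\bN\|_2=\Op(\eps)$.
\item[(b)] $\|\bU\tp\bN\bU\|_2=\Op(\eps/\sqrt n)$.
\item[(c)] For each $i$ there is an $\calF_i$-measurable matrix $\bN^{(i)}$ with zero $i$th row such that, for any given $\calF_i$-measurable vector $\bx$,
\[
\|(\bN-\bN^{(i)})\bx\|_2=\Op(\eps\|\bx\|_\infty).
\]
The constants depend on neither $i$ nor $\bx$.
\end{enumerate}
\end{lemma}

The second lemma is the last probabilistic step in the proof of Theorem \ref{thm:bound}.

\begin{lemma}\label{lem:powers}
Let $\calE_K$ be the event that
\[
\|\bN\|_2\le K\eps,\qquad \|\bU\tp\bN\bU\|_2\le\frac{K\eps}{\sqrt n},\qquad
\|\bN^k\bU\|_\tti\le\frac{(K\eps)^k}{\sqrt n}\quad\text{for all }k\ge1.
\]
For every $c>0$ there is a constant $K$ such that $\prob(\calE_K)\ge1-O(n^{-c})$.
\end{lemma}

The next two lemmas are deterministic statements on $\calE_K$. Their constants may depend on $K$.

\begin{lemma}\label{lem:det}
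Fix $K'>0$. On $\calE_K$, the following holds uniformly over diagonal matrices $\bD$ with $\|\bD\|_2\le K'/n$. If $\bX=\textup{\texttt{eigs}}(\bQ+\bN+\bD;d)$ and $\bV=\bX\sgn(\bX\tp\bU)$, then
\[
\sqrt n\,\|\bV-\bU-\bN\bU\bLam^{-1}\|_\tti\lesssim\eta+\|\bD\|_2.
\]
In particular, $\|\bV-\bU\|_2\le\sqrt n\|\bV-\bU\|_\tti\lesssim\eps+\|\bD\|_2$.
\end{lemma}

\begin{lemma}\label{lem:bias}
If $R,S=O(1)$, then on $\calE_K$ we have $\|\bD_{rS}\|_2\lesssim\eps/n+n^{-r}+n^{-S-1}$ for all $r\in[R]$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
By Lemma \ref{lem:bias}, on $\calE_K$ we may apply Lemma \ref{lem:det} with $\bD=\bD_{RS}$. By \eqref{eq:split} and Lemma \ref{lem:powers}, this gives
\begin{equation}\label{eq:expansion}
\sqrt n\,\|\hU\sgn(\hU\tp\bU)-\bU-\bN\bU\bLam^{-1}\|_\tti=\Op\big(\eta+\ebc\big).
\end{equation}
Since $\sqrt n\|\bN\bU\bLam^{-1}\|_\tti=\Op(\eps)$ and $\eta\lesssim\eps\le\eop$, the two-to-infinity bound follows. The spectral bound follows from $\|\cdot\|_2\le\sqrt n\|\cdot\|_\tti$.
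\end{proof}

The remainder in \eqref{eq:expansion} is already small enough for Theorem \ref{thm:clt}, so Appendix \ref{app:clt} has only the leading term to study.

\section{Discussion}\label{sec:discussion}

Apart from elementary linear algebra and Weyl's inequality, the proof of Theorem \ref{thm:bound} uses one outside result, the matrix Freedman inequality. It replaces the decoupling inequality, the Hanson--Wright inequality, the norm bounds for single layers and for matrix quadratic forms, and the high-moment calculations used in \cite{xie}. One calculation covers all sizes of $n\rho_n$. The proof of Theorem \ref{thm:clt} adds the Efron--Stein and Berry--Esseen inequalities.

The singular values of the matrices $\bB_t$ enter only through the bounds on $\|\bLam\|_2$ and $\|\bLam^{-1}\|_2$. Both theorems therefore remain true if the layer-wise singular value condition is replaced by the requirement that the eigenvalues of $\sum_t\bB_t^2$ be $\Theta(mn^2\rho_n^2)$. We have not tried to weaken the condition $m^{1/2}n\rho_n=\omega(\log n)$, and we do not revisit the applications to clustering and testing given in \cite{xie}.

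\appendix

\section{Preliminary Results}\label{app:prelim}

\subsection{Freedman's inequality and degree bounds}

The matrix Freedman inequality \cite[Corollary 1.3]{tropp} states the following. Let $(\bX_k)$ be a finite martingale difference sequence of $p\times q$ matrices with $\|\bX_k\|_2\le\beta$ almost surely. Let $V$ be the larger of $\|\sum_k\expect_{k-1}\bX_k\bX_k\tp\|_2$ and $\|\sum_k\expect_{k-1}\bX_k\tp\bX_k\|_2$, where $\expect_{k-1}$ is expectation given the past. Then, for all $x,v>0$,
\[
\prob\Big(\Big\|\sum_k\bX_k\Big\|_2\ge x,\ V\le v\Big)\le(p+q)\exp\Big(-\frac{x^2/2}{v+\beta x/3}\Big).
\]

\begin{lemma}\label{lem:freedman}
Fix an ordering of the edges. For each edge $a$, let $\bC_a$ be a $p\times q$ matrix, with $p,q\le n$, that depends only on the edges before $a$. Suppose that, for deterministic $\beta,v>0$,
\[
\max_a\|\bC_a\|_2=\Op(\beta),\qquad
\rho_n\max\Big\{\Big\|\sum_a\bC_a\bC_a\tp\Big\|_2,\Big\|\sum_a\bC_a\tp\bC_a\Big\|_2\Big\}=\Op(v).
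\]
Then $\|\sum_aE_a\bC_a\|_2=\Op(\sqrt{v\log n}+\beta\log n)$, with constants depending only on those in the hypotheses. The second hypothesis holds whenever $\rho_n\sum_a\|\bC_a\|_2^2=\Op(v)$.
\end{lemma}

\begin{proof}
Given $c$, choose $C$ so that the two quantities are at most $C\beta$ and $Cv$ with probability $1-O(n^{-c})$. Replace $\bC_a$ by zero whenever $\|\bC_a\|_2>C\beta$. This changes nothing on that event, and the terms $E_a\bC_a$ become martingale differences of norm at most $C\beta$. Since $\expect E_a^2\le\rho_n$, we have $V\le Cv$ on that event. Apply Freedman's inequality with $x$ a large multiple of $\sqrt{v\log n}+\beta\log n$.
\end{proof}

Let $g_{tj}=2\sum_lP_{tjl}+\sum_lE_{tjl}$ be the $j$th row sum of $\bA_t+\bP_t$. Apply Lemma \ref{lem:freedman} to $\sum_lE_{tjl}$ with $(\beta,v)=(1,\delta)$, and to $\sum_{t,l}E_{tjl}$ with $(\beta,v)=(1,m\delta)$. Since $\sum_lP_{tjl}\lesssim\delta$ and $m\delta\ge\log n$, we obtain
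\begin{equation}\label{eq:degrees}
\max_{t,j}g_{tj}=\Op(b),\qquad \max_j\sum_tg_{tj}=\Op(m\delta).
\end{equation}

\subsection{Proof of Lemma \ref{lem:noise}}

For $a=(t,j,l)$, let $\bJ_a$ be the $n\times n$ matrix with ones at $(j,l)$ and $(l,j)$ and zeros elsewhere. Fix any ordering of the edges, and turn $(\bP_t)_t$ into $(\bA_t)_t$ by replacing $P_a$ with $A_a$, one edge at a time. Let $\bZ_a$ be the state of layer $t$ just before the step for $a$. This step adds $E_a\bJ_a$ to $\bZ_a$. Because $\bJ_a^2$ is diagonal,
\[
\calH\{(\bZ_a+E_a\bJ_a)^2-\bZ_a^2\}=E_a\bW_a,\qquad\text{where }\bW_a=\calH(\bJ_a\bZ_a+\bZ_a\bJ_a).
\]
Summing over the steps gives
\begin{equation}\label{eq:martingale}
\lambda\bN=\sum_aE_a\bW_a.
\end{equation}
The matrix $\bW_a$ is symmetric and depends only on the edges before $a$. Each entry of $\bZ_a$ is the corresponding entry of $\bA_t$ or of $\bP_t$, so
\[
\zero\le\bW_a\le\bJ_a(\bA_t+\bP_t)+(\bA_t+\bP_t)\bJ_a.
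\]
Hence the sum of all entries, $w_a=\one\tp\bW_a\one$, is at most $2(g_{tj}+g_{tl})$. Also, the matrices $\bJ_a$ of one layer add up to $\one\one\tp$, so the $(j,l)$ entry of $\sum_a\bW_a$ is at most $\sum_t(g_{tj}+g_{tl})$. By \eqref{eq:degrees}, for every ordering and every vertex $i$,
\begin{equation}\label{eq:counts}
\max_aw_a=\Op(b),\qquad \sum_{a\ni i}w_a=\Op(nm\delta),\qquad \Big\|\sum_a\bW_a\Big\|_{\max}=\Op(m\delta).
\end{equation}
We now apply Lemma \ref{lem:freedman}, noting that $\rho_nnm\delta=\lambda$ and $\sqrt{b\lambda\log n}+b\log n=\lambda(\eps+\eps^2)\le2\lambda\eps$.

\medskip\noindent$\blacksquare$ \textbf{Part (a).}
The spectral norm of a symmetric nonnegative matrix is at most its largest row sum. From $\bW_a\one\le w_a\one$ we get $\|\bW_a\|_2\le w_a$ and $\bW_a^2\one\le w_a\bW_a\one$. Therefore
\[
\rho_n\Big\|\sum_a\bW_a^2\Big\|_2\le\rho_n\big(\max_aw_a\big)\,n\Big\|\sum_a\bW_a\Big\|_{\max}=\Op(b\lambda).
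\]
Use Lemma \ref{lem:freedman} with $\bC_a=\bW_a$ and $(\beta,v)=(b,b\lambda)$.

\medskip\noindent$\blacksquare$ \textbf{Part (b).}
We have $\|\bU\tp\bW_a\bU\|_2\le w_a\|\bU\|_\tti^2\lesssim w_a/n$. Since $\sum_aw_a\le n^2\|\sum_a\bW_a\|_{\max}$, we also have $\rho_n\sum_a(w_a/n)^2=\Op(b\lambda/n)$. Use Lemma \ref{lem:freedman} with $\bC_a=\bU\tp\bW_a\bU$ and $(\beta,v)=(b/n,b\lambda/n)$.

\medskip\noindent$\blacksquare$ \textbf{Part (c).}
Choose an ordering in which the edges at $i$ come last, and put
\[
\widetilde\bN=\lambda^{-1}\sum_{a\not\ni i}E_a\bW_a,\qquad \bN^{(i)}=(\bI-\be_i\be_i\tp)\widetilde\bN.
\]
Both matrices are $\calF_i$-measurable, and \eqref{eq:martingale} gives
\begin{equation}\label{eq:loo}
(\bN-\bN^{(i)})\bx=\lambda^{-1}\sum_{a\ni i}E_a\bW_a\bx+\be_i\be_i\tp\widetilde\bN\bx.
\end{equation}
By homogeneity, it suffices to show that both terms have norm $\Op(\eps)$ when $\|\bx\|_\infty\le1$.

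For $a\ni i$, the vector $\bW_a\bx$ depends only on the edges before $a$. Its Euclidean norm is at most its $\ell_1$ norm, which is at most $w_a$. By \eqref{eq:counts}, $\rho_n\sum_{a\ni i}w_a^2=\Op(b\lambda)$. Lemma \ref{lem:freedman} with $(\beta,v)=(b,b\lambda)$ thus handles the first term of \eqref{eq:loo}.

For the second term, note that $\lambda\widetilde\bN=\sum_t\calH(\widetilde\bA_t^2-\bP_t^2)$, where $\widetilde\bA_t$ equals $\bP_t$ in row and column $i$ and equals $\bA_t$ elsewhere. Hence $\widetilde N_{ii}=0$. For $j\ne i$, Lemma \ref{lem:freedman} with $(\beta,v)=(\rho_n,\rho_n^2m\delta)$ gives
\[
\lambda\widetilde N_{ij}=\sum_t\sum_{l\ne i}P_{til}E_{tlj}=\Op\big(\rho_n\sqrt{m\delta\log n}\big).
\]
Since $\rho_n\sqrt{m\delta\log n}=\sqrt{\lambda\delta\log n}/n\le\lambda\eps/n$, summing over $j$ yields $|\be_i\tp\widetilde\bN\bx|=\Op(\eps)$. \qed

\section{Leave-One-Out Analysis}\label{app:loo}

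\begin{proof}[Proof of Lemma \ref{lem:powers}]
By parts (a) and (b) of Lemma \ref{lem:noise}, only the powers need attention. Let $\bu$ be a column of $\bU$. For $i\in[n]$ and $k\ge0$, define
\[
\bx_k^{(i)}=(\bN^{(i)})^k(\bu-u_i\be_i),\qquad q_k=\max_{i\in[n]}\|\bN^k\bu-\bx_k^{(i)}\|_2.
\]
Then $q_0=\|\bu\|_\infty$. The $i$th coordinate of $\bx_k^{(i)}$ is zero, so $|\be_i\tp\bN^k\bu|\le q_k$ for every $i$. Consequently,
\[
\|\bN^k\bu\|_\infty\le q_k,\qquad \|\bx_k^{(i)}\|_\infty\le2q_k.
\]
Each $\bx_k^{(i)}$ is $\calF_i$-measurable. By Lemma \ref{lem:noise} and a union bound, there is a constant $C$ such that, with probability $1-O(n^{-c})$,
\[
\|\bN\|_2\le C\eps,\qquad
\|(\bN-\bN^{(i)})\bx_k^{(i)}\|_2\le C\eps\|\bx_k^{(i)}\|_\infty\quad\text{for all }i\in[n]\text{ and }0\le k<n.
\]
On this event, the identity
\[
\bN^{k+1}\bu-\bx_{k+1}^{(i)}=\bN(\bN^k\bu-\bx_k^{(i)})+(\bN-\bN^{(i)})\bx_k^{(i)}
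\]
gives $q_{k+1}\le3C\eps q_k$ for $k<n$. Thus $\|\bN^k\bu\|_\infty\le(3C\eps)^k\|\bu\|_\infty$ for $k\le n$. The same bound holds for $k>n$, because $\|\bN^k\bu\|_2\le(C\eps)^k\sqrt n\|\bu\|_\infty$ and $\sqrt n\le3^k$. Combining the $d$ columns gives $\|\bN^k\bU\|_\tti\le\sqrt d\,(3C\eps)^k\|\bU\|_\tti$ for all $k$. Since $\sqrt{dn}\|\bU\|_\tti=O(1)$, the lemma follows for large $K$.
\end{proof}

\section{Remainder Analyses}\label{app:remainder}

\subsection{Proof of Lemma \ref{lem:det}}

Put $\gamma=\|\bD\|_2$, $\bT=\bV\tp(\bQ+\bN+\bD)\bV$, and $\bH=\bU\tp\bV$. By the definition of the matrix sign, $\bH$ is symmetric with eigenvalues in $[0,1]$. The eigenvalues of $\bT$ are the $d$ largest eigenvalues of $\bQ+\bN+\bD$, so $\|\bT^{-1}\|_2\lesssim1$ by Weyl's inequality. With $\bL=\bLam\bH\bT^{-1}$, the equation $(\bQ+\bN+\bD)\bV=\bV\bT$ becomes
\begin{equation}\label{eq:fixed}
\bV=\bU\bL+(\bN+\bD)\bV\bT^{-1}.
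\end{equation}

Multiplying \eqref{eq:fixed} by $\bI-\bU\bU\tp$ gives $\|\bV-\bU\bH\|_2\lesssim\eps+\gamma$. Since $(\bV-\bU\bH)\tp(\bV-\bU\bH)=\bI-\bH^2$, we get $\|\bI-\bH\|_2\le\|\bI-\bH^2\|_2\lesssim(\eps+\gamma)^2$. It follows in turn that
\[
\|\bV-\bU\|_2\lesssim\eps+\gamma,\qquad \|\bT-\bLam\|_2\lesssim\eps+\gamma,\qquad \|\bT^{-1}-\bLam^{-1}\|_2\lesssim\eps+\gamma.
\]
Multiplying \eqref{eq:fixed} by $\bU\tp$ instead gives
\[
\|\bL-\bI\|_2\lesssim\|\bH-\bI\|_2+\|\bU\tp\bN\bU\|_2+\|\bN\|_2\|\bV-\bU\|_2+\gamma\lesssim\eta+\gamma.
\]

As $K\eps\|\bT^{-1}\|_2\le1/2$, we may iterate \eqref{eq:fixed} in the term $\bN\bV\bT^{-1}$ to obtain the convergent series $\bV=\sum_{k\ge0}\bN^k(\bU\bL+\bD\bV\bT^{-1})\bT^{-k}$. Therefore
\begin{align*}
\bV-\bU-\bN\bU\bLam^{-1}
&=\bU(\bL-\bI)+\bN\bU(\bL\bT^{-1}-\bLam^{-1})+\sum_{k\ge2}\bN^k\bU\bL\bT^{-k}+\bD\bU\bT^{-1}\\
&\quad+\Big\{\bD(\bV-\bU)\bT^{-1}+\sum_{k\ge1}\bN^k\bD\bV\bT^{-k-1}\Big\}.
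\end{align*}
In the norm $\sqrt n\|\cdot\|_\tti$, the first four terms are at most constant multiples of $\eta+\gamma$, $\eps(\eps+\gamma)$, $\eps^2$, and $\gamma$. The second and third bounds use the definition of $\calE_K$, and the fourth uses that $\bD$ is diagonal. The term in braces has spectral norm $\lesssim\gamma(\eps+\gamma)\lesssim(\eps+\gamma)/n$, so it contributes at most a constant multiple of $(\eps+\gamma)/\sqrt n\le\eta+\gamma$. This proves the first claim. The second follows because $\sqrt n\|\bN\bU\bLam^{-1}\|_\tti\lesssim\eps$. \qed

\subsection{Proof of Lemma \ref{lem:bias}}

Write $\gamma_r=\|\bD_{rS}\|_2$. For every $r$ we have $\bD_{r0}=-\diag(\bU\bLam\bU\tp)$, so $\|\bD_{r0}\|_2\lesssim1/n$. Since $\hU_0=\zero$, we have $\bD_{1S}=\bD_{10}$, which proves the case $r=1$.

Let $r\ge2$, and suppose the claim holds for $r-1$. Then $\gamma_{r-1}\lesssim1/n$, so Lemma \ref{lem:det} applies to $\bV=\hU_{r-1}\sgn(\hU_{r-1}\tp\bU)$ and gives
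\[
\|\bV-\bU\|_2\le\sqrt n\|\bV-\bU\|_\tti\lesssim\eps+\gamma_{r-1},\qquad \sqrt n\|\bV\|_\tti\lesssim1.
\]
The matrix $\bT_s=\bV\tp(\bQ+\bN+\bD_{r(s-1)})\bV$ thus satisfies $\|\bT_s-\bLam\|_2\lesssim\eps+\gamma_{r-1}+\|\bD_{r(s-1)}\|_2$. Since $\bV\bV\tp=\hU_{r-1}\hU_{r-1}\tp$, equations \eqref{eq:alg} and \eqref{eq:split} give
\begin{align*}
\bD_{rs}&=\diag(\bV\bT_s\bV\tp-\bU\bLam\bU\tp)\\
&=\diag\{\bV(\bT_s-\bLam)\bV\tp+(\bV-\bU)\bLam\bV\tp+\bU\bLam(\bV-\bU)\tp\}.
\end{align*}
Hence $\|\bD_{rs}\|_2\lesssim(\eps+\gamma_{r-1}+\|\bD_{r(s-1)}\|_2)/n$. Applying this for $s=1,\ldots,S$ yields
\[
\gamma_r\lesssim\frac{\eps+\gamma_{r-1}}n+n^{-S-1}\lesssim\frac\eps n+n^{-r}+n^{-S-1}.
\]
The constants stay bounded because $R,S=O(1)$. \qed

\section{Proof of Entrywise Eigenvector Limit Theorem (Theorem \ref{thm:clt})}\label{app:clt}

We may assume $\|\bz\|_2=1$. Put $\bh=(\bB\bB\tp)^{-1}\bGam_i^{-1/2}\bz$ and $\bv=\bU\bh$. The leading term on the right side of \eqref{eq:cltexp} is
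\[
X=\sum_{t=1}^m\sum_{j=1}^nE_{tij}y_{tj},\qquad\text{where } y_{tj}=(\bP_t\bv)_j+\sum_{l\ne i}E_{tjl}v_l.
\]
Let $\psi=\{\lambda/(1+\delta)\}^{1/2}$ and $\nu=\psi/\lambda=\{\lambda(1+\delta)\}^{-1/2}$. Condition (ii) gives $\lambda_{\min}(\bF_i+\bG_i)\gtrsim\lambda(1+\delta)/n$. Therefore
\[
\|\bGam_i^{-1/2}\|_2\lesssim\sqrt n\,\psi,\qquad \|\bv\|_\infty\lesssim\nu,\qquad \|\bP_t\bv\|_\infty\lesssim\delta\nu.
\]

\noindent$\blacksquare$ \textbf{The expansion.}
We have $\psi\le\theta_n\sqrt{m\delta}\lesssim n^{(\alpha+1)/2}$, so $\psi\ebc\to0$ by the conditions on $R$ and $S$. By condition (i) and the inequality $b\le(1+\delta)\log n$,
\[
\psi\eta=\psi\eps^2+\frac{\psi\eps}{\sqrt n}
\le\frac{\theta_n\log n}{\sqrt{m\delta}}+\frac{\theta_n\log^2n}{m^{1/2}\delta^{3/2}}+\frac{\log n}{\sqrt n}\to0.
\]
By \eqref{eq:expansion}, the left side of \eqref{eq:cltexp} is therefore $\lambda\be_i\tp\bN\bv+\op(1)$. Expanding $\bA_t=\bP_t+\bE_t$ gives
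\[
\lambda\be_i\tp\bN\bv-X=\sum_t\be_i\tp\{\bP_t\bE_t-2\diag(\bP_t\bE_t)\}\bv=\sum_aE_ac_a,
\]
with deterministic coefficients $|c_a|\lesssim\rho_n\nu\le n^{-1/2}$. Moreover, $\rho_n\sum_ac_a^2\lesssim mn^2\rho_n^3\nu^2=\rho_n/(1+\delta)\le1/n$. By Lemma \ref{lem:freedman}, this difference is $\Op(n^{-1/2}\log n)$, which proves \eqref{eq:cltexp}.

\medskip\noindent$\blacksquare$ \textbf{Reduction to a conditionally independent sum.}
Each $y_{tj}$ is a constant plus a sum of independent centered variables. Since $\expect E_a^4\le\expect E_a^2\le\rho_n$,
\begin{equation}\label{eq:moments}
\expect y_{tj}^2\lesssim(\delta^2+\delta)\nu^2=\frac1{m\delta},\qquad
\expect y_{tj}^4\lesssim(\delta^4+\delta^2+\delta)\nu^4\le\frac{\delta(1+\delta)}{\lambda^2}.
\end{equation}
The layers are independent and $E_{tii}$ is independent of $y_{ti}$, so $\sum_tE_{tii}y_{ti}$ has second moment $\lesssim m\rho_n/(m\delta)=1/n$. We may thus replace $X$ by $X'=\sum_t\sum_{j\ne i}E_{tij}y_{tj}$. For $j\ne i$, the coefficient $y_{tj}$ is $\calF_i$-measurable. Given $\calF_i$, the terms of $X'$ are therefore independent and centered, with total variance
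\[
\tau^2=\sum_t\sum_{j\ne i}\sigma_{tij}^2y_{tj}^2.
\]

\noindent$\blacksquare$ \textbf{The conditional variance.}
We have
\[
\expect\tau^2=\sum_t\sum_{j\ne i}\sigma_{tij}^2\Big\{(\bU\bB_t\bh)_j^2+\sum_{l\ne i}\sigma_{tjl}^2(\bU\bh)_l^2\Big\}.
\]
Without the restrictions $j\ne i$ and $l\ne i$, this sum equals $\bh\tp(\bF_i+\bG_i)\bh=1$. The omitted terms total $\lesssim m\rho_n/(m\delta)+mn\rho_n^2\nu^2\le2/n$. Hence $\expect\tau^2\to1$.

For a function $f$ of independent Bernoulli variables $A_a$, the Efron--Stein inequality \cite[Theorem 3.1]{blm} reads $\var f\le\sum_a\var(A_a)\,\expect(f|_{A_a=1}-f|_{A_a=0})^2$. Switching the edge $(t,j,l)$ affects only $y_{tj}$ and $y_{tl}$, each by $O(\nu)$. It thus changes $\tau^2$ by $O\{\rho_n\nu(|y_{tj}|+|y_{tl}|+\nu)\}$. By \eqref{eq:moments},
\[
\var(\tau^2)\lesssim mn^2\rho_n\cdot\rho_n^2(1+\delta)^2\nu^4=\rho_n/\lambda\to0.
\]
So $\tau^2\to1$ in probability.

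\medskip\noindent$\blacksquare$ \textbf{Asymptotic normality.}
For independent centered variables $\xi_k$ with total variance $\tau^2>0$, the Berry--Esseen inequality \cite[Chapter V]{petrov} bounds the Kolmogorov distance between the law of $\tau^{-1}\sum_k\xi_k$ and $\mathrm N(0,1)$ by $C\tau^{-3}\sum_k\expect|\xi_k|^3$, with $C$ absolute. By Cauchy--Schwarz, this is at most $C\tau^{-2}(\sum_k\expect\xi_k^4)^{1/2}$. Let $\Phi$ be the standard normal distribution function. Applying the inequality given $\calF_i$, we obtain on $\{\tau>0\}$ that
\[
\sup_x\big|\prob(X'/\tau\le x\mid\calF_i)-\Phi(x)\big|\le\frac C{\tau^2}\Big(\rho_n\sum_t\sum_{j\ne i}y_{tj}^4\Big)^{1/2}.
\]
By \eqref{eq:moments}, the quantity in parentheses has mean $\lesssim(1+\delta)/\lambda\le\eps^2\to0$, so the right side tends to zero in probability. Bounded convergence and Slutsky's theorem show that $X'$, and hence $X$, converges in law to $\mathrm N(0,1)$. Together with \eqref{eq:cltexp} and the Cram\'er--Wold device, this proves the theorem. \qed

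\begin{thebibliography}{99}\small

\bibitem{afwz} E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48 (2020).

\bibitem{agterberg} J. Agterberg. Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483 (2026).

\bibitem{alp} J. Agterberg, Z. Lubberts, and C. E. Priebe. Entrywise estimation of singular vectors of low-rank matrices with heteroskedasticity and dependence. \emph{IEEE Trans. Inform. Theory} 68 (2022). arXiv:2105.13346.

\bibitem{arroyo} J. Arroyo, A. Athreya, J. Cape, G. Chen, C. E. Priebe, and J. T. Vogelstein. Inference for multiple heterogeneous networks with a common invariant subspace. \emph{J. Mach. Learn. Res.} 22(142) (2021), 1--49.

\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

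\bibitem{braun} G. Braun. Strong consistency guarantees for clustering high-dimensional bipartite graphs with the spectral method. arXiv:2304.06903 (2023).

\bibitem{cai} C. Cai, G. Li, Y. Chi, H. V. Poor, and Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. \emph{Ann. Statist.} 49 (2021).

\bibitem{ctp} J. Cape, M. Tang, and C. E. Priebe. Signal-plus-noise matrix models: eigenvector deviations and fluctuations. \emph{Biometrika} 106 (2019).

\bibitem{ebw} J. Eldridge, M. Belkin, and Y. Wang. Unperturbed: spectral analysis beyond Davis--Kahan. In \emph{Algorithmic Learning Theory}, PMLR 83 (2018).

\bibitem{ffhl} J. Fan, Y. Fan, X. Han, and J. Lv. Asymptotic theory of eigenvectors for random matrices with diverging spikes. \emph{J. Amer. Statist. Assoc.} 117 (2022).

\bibitem{leilin} J. Lei and K. Z. Lin. Bias-adjusted spectral clustering in multi-layer stochastic block models. \emph{J. Amer. Statist. Assoc.} 118 (2023), 2433--2445.

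\bibitem{oliveira} R. I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600 (2009).

\bibitem{petrov} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.

\bibitem{tropp} J. A. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16 (2011), 262--270.

\bibitem{xie} F. Xie. Bias-corrected joint spectral embedding for multilayer networks with invariant subspace: entrywise eigenvector perturbation and inference. arXiv:2406.07849 (2024).

\bibitem{ycf} Y. Yan, Y. Chen, and J. Fan. Inference for heteroskedastic PCA with missing data. \emph{Ann. Statist.} 52 (2024).

\bibitem{zhong} Y. Zhong. Eigenvector under random perturbation: a nonasymptotic Rayleigh--Schr\"odinger theory. arXiv:1702.00139 (2017).

\bibitem{zb} Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM J. Optim.} 28 (2018).

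\end{thebibliography}

\end{document}
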